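# A Short Proof of a Corrected Convergence Theorem for Adaptive GTGolog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finzi and Lukasiewicz state that their learning algorithm for AGTGolog programs converges with probability 1 to the utility and the policy of the GTGolog interpreter. We give a short proof of this conclusion under their hypotheses and two corrections. First, the learning rates actually applied at each stochastic joint state must have an infinite sum. This is automatic under their exploration strategy if initial states are independent and identically distributed. Second, their function for selecting Nash pairs must be replaced by a stable one. Counterexamples show that neither correction can be omitted, so the theorem is false as printed. With the first correction alone, the utilities still converge, and so do the policies if every matrix game in the program has a unique Nash pair. The proof treats all program constructs by one error recursion and cites no result from stochastic approximation.

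## 1 Introduction

A Golog program may leave some of an agent's decisions open. DTGolog [3] settles them by maximizing expected utility, and GTGolog [4] settles them by playing a Nash equilibrium against an opponent. Both need the rewards and transition probabilities as input. In AGTGolog, due to Finzi and Lukasiewicz [5], the agent instead runs the program repeatedly and learns its decisions by a variant of Q-learning [15] and minimax-Q [8]. Beck and Lakemeyer [1] later developed this approach further for Golog with first-order state abstraction.

The main result of [5], Theorem 21, says that the learned utilities and policies converge with probability 1 to those of the GTGolog interpreter. Its proof, the only one that we know of, goes through the program constructs case by case. It rests on three auxiliary propositions, the first of which imports a stochastic approximation theorem of Kushner and Clark [7]. The elementary proof for ordinary Q-learning by Regehr and Ayoub [9] imports the same theorem.

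Neither the case analysis nor the imported theorem is needed. At every joint state, the error of the learned utility satisfies

$$e_n=(1-\beta_n)\,e_{n-1}+\beta_n\,(w_n+\delta_n),$$

where $\delta_n$ is bounded by the errors at the successor states, and $w_n$ is noise that involves only the *true* utilities. Adding the tail of the series $\sum\beta_nw_n$ to $e_n$ removes the noise and leaves an average of a null sequence. The policies then follow by continuity.

Our contributions are the following.

- We prove the whole conclusion of [5, Theorem 21], for all program constructs and with ties and multiple equilibria allowed. Besides the original hypotheses, we assume that the rates applied at each stochastic joint state have an infinite sum, and we change the learner's Nash selection function. The interpreter, and hence the limit, is unchanged.
- We show that the printed statement itself cannot be proved, since it fails without either correction. The second counterexample also refutes [5, Proposition 20(b)].
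- For the unchanged algorithm, under the same rate condition, we prove that the utilities converge and that the learned mixed strategies approach the sets of Nash pairs. The policies thus converge when these pairs are unique, and in particular for DTGolog programs.

Most of the tools are known. Backward induction and the use of a tolerance for ties come from [5]. The uniform treatment of maxima, minima, and game values as nonexpansive maps is that of Szepesvári and Littman [13]. Separating the noise from a deterministic recursion, including the shift by a tail sum, is classical in stochastic approximation; see [7, 14] and, for a recent account, [2]. Treating small numbers as zero in branch tests is the idea behind the stabilization method of Shirayanagi and Sweedler [12]. We apply it to an enumeration of basic solutions in the manner of Shapley and Snow [11]; Jiang and Zhang [6] study the related problem of identifying an optimal basis from noisy payoffs. Rokhlin [10] discusses when globally indexed learning rates have an infinite sum at each state.

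Sections 2–4 fix the setting. Section 5 contains the counterexamples, Section 6 the convergence result, and Section 7 a summary. The propositions and the theorem are proved in Appendix A.

## 2 Preliminaries

### 2.1 Matrix Games

A zero-sum matrix game is a real matrix $G$. The agent $\boldsymbol a$ chooses a row and maximizes, and the opponent $\boldsymbol o$ chooses a column and minimizes. By the minimax theorem,

$$\operatorname{val}(G)=\max_\mu\min_\nu\mu^{\top}G\nu=\min_\nu\max_\mu\mu^{\top}G\nu ,$$

where $\mu$ and $\nu$ range over probability vectors. The *Nash pairs* are the pairs $(\mu,\nu)$ of optimal strategies. Equivalently, they are the pairs with $(G\nu)_i\le(\mu^{\top}G)_j$ for all $i,j$. As in [5, Section 5.2], $\mathit{prefNash}(G)$ consists of the lexicographically largest optimal strategy of each player. The functions $\mathit{prefArgmax}$ and $\mathit{prefArgmin}$ return the least index of a largest and a smallest entry of a vector, respectively.

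The maps $\max$, $\min$, and $\operatorname{val}$ are monotone and commute with adding a constant to all entries. Hence each of them is *nonexpansive*: $|F(x)-F(y)|\le\|x-y\|_\infty$.

### 2.2 Martingales

We cite one result from probability theory, the convergence theorem for $L^2$-bounded martingales [16, Section 12.1]: *if $(D_n)$ is adapted to a filtration $(\mathcal F_n)$, $\mathbf E[D_n\mid\mathcal F_{n-1}]=0$, and $\sum_n\mathbf E[D_n^2]<\infty$, then $\sum_nD_n$ converges with probability 1.*

## 3 Adaptive GTGolog

Throughout, we fix a domain theory with its rewards and transition probabilities, an AGTGolog program $p$, and a horizon $h\ge0$.

### 3.1 Joint States

In [5, Section 4], a recursion on programs assigns to each remaining program $p'$ and horizon $h'$ a finite partition $SF(p',h')$ of the situations into state formulas. A *joint state*, or *node*, is a triple $\sigma=(\phi,p',h')$ with $\phi\in SF(p',h')$. The *roots* are the nodes $(\phi,p,h)$. The *children* $\tau_1,\dots,\tau_k$ of a node are the nodes obtained by processing the first construct of its program. A formula passed to a child stands for the member of the child's partition that contains it. We consider only nodes reachable from a root.

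The theorem of [5] presupposes that $SF(p,h)$ is defined, that is, that its recursion terminates. Since the children follow the same recursion, the nodes form a finite acyclic graph.

Each clause of the recursion intersects the partition for the relevant test, precondition, reward, or probabilities with the partitions of the children, regressed through the action if there is one. (The executability of a stochastic action is determined by that of its components.) So all situations in a node share these data and lead to the same children. Consequently, the interpreter's utility $v(\sigma)$ and policy $\pi(\sigma)$ depend only on the node $\sigma$.

### 3.2 The Interpreter

Let $x(\sigma)=(v(\tau_1),\dots,v(\tau_k))$, arranged as a matrix for a joint choice. The interpreter, in the form used in [5, Appendix A], sets $v(\sigma)=F_\sigma(x(\sigma))$. At a choice, it also computes a decision $d$ from $x(\sigma)$. It then assembles $\pi(\sigma)$ according to the following table.

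| First construct | $F_\sigma(x)$ | Decision $d$ | Policy |
|---|---|---|---|
| end of program or horizon | $0$ | | *nil* |
| failed test or precondition | $0$ | | *stop* |
| deterministic action $a$ with reward $r$ | $r+x_1$ | | $a;\pi(\tau_1)$ |
| passed test, conditional, while-loop, procedure | $x_1$ | | $\pi(\tau_1)$ |
| choice of program or argument, iteration | $\max_ix_i$ | $\mathit{prefArgmax}(x)$ | $\pi(\tau_d)$ |
| action choice of $\boldsymbol a$ | $\max_ix_i$ | $\mathit{prefArgmax}(x)$ | $a_d;B$ |
| action choice of $\boldsymbol o$ | $\min_ix_i$ | $\mathit{prefArgmin}(x)$ | $o_d;B$ |
| joint action choice | $\operatorname{val}(x)$ | $\mathit{prefNash}(x)$ | $d;B$ |
| stochastic action $a$ with probabilities $\rho_i$ | $\sum_i\rho_ix_i$ | | $a;B$ |

Here, $B$ is a case distinction on the observed action, with one branch for each child. Each branch holds the policy of a fixed node below $\sigma$, possibly without its first action. Nodes of the last kind are called *chance nodes*.

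A policy is thus a finite text in which some positions hold pairs of mixed strategies. A sequence of policies *converges* if its text is eventually constant and the mixed strategies converge. A sequence of indices converges if it is eventually constant. Every policy in the table is then a continuous function of the decision and of the policies below $\sigma$.

## 4 Learning Optimal Policies

### 4.1 Learning Algorithm

The algorithm *Learn* of [5] proceeds in cycles. Let $v_n(\sigma)$ and $\pi_n(\sigma)$ be its entries after cycle $n$, with $v_0=0$ and $\pi_0$ arbitrary, and let $x_n(\sigma)=(v_n(\tau_1),\dots,v_n(\tau_k))$.

A cycle follows a path from a root to a leaf. At a chance node, nature draws the $i$-th child with probability $\rho_i$, conditionally on everything before. At a choice, the strategy *explore* picks a child, giving each a conditional probability of at least some constant $c>0$. The visited nodes are then updated from the leaf upwards:

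$$v_n(\sigma)=\begin{cases}(1-\alpha_n)\,v_{n-1}(\sigma)+\alpha_n\,v_n(\tau)&\text{if $\sigma$ is a chance node and $\tau$ was drawn,}\\ F_\sigma(x_n(\sigma))&\text{otherwise.}\end{cases}\tag{1}$$

The policy $\pi_n(\sigma)$ is assembled as in the table from the current policies below $\sigma$. Its decision is computed from $x_n(\sigma)$ by a selection function of Section 4.2. Unvisited nodes keep their entries.

We read the pseudocode of [5] as its theorem and proof require. The loop runs forever with the rates $\alpha_n$. An argument choice makes a recursive call like the other choices, and conditionals, loops, and procedures copy the result of their child. The optional success flags of [5, Section 5.4] are not used.

### 4.2 Selection Functions

A *finite procedure* acts on a real vector of fixed length by arithmetic operations and by tests of whether a number is negative, zero, or positive. It divides only by numbers that a test has found nonzero. It stops after a bounded number of steps, whatever the tests return, and outputs an index or a tuple of computed numbers. Its *$\varepsilon$-version* is the same procedure, except that each test answers "zero" on all of $[-\varepsilon,\varepsilon]$.

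For example, $\mathit{prefArgmax}(x)$ is the least $\ell$ such that no $x_i-x_\ell$ is positive. The $\varepsilon$-version of this procedure is exactly the function $\varepsilon\text{-}\mathit{prefArgmax}$ used by *Learn*. The same holds for $\varepsilon\text{-}\mathit{prefArgmin}$.

At joint choices, [5] proceeds differently. It uses $\varepsilon\text{-}\mathit{prefNash}(G)=\mathit{prefNash}(G')$, where $G'$ arises from $G$ by averaging groups of entries that lie within an $\varepsilon$-range of one another. We call this the *original selection*. Our correction is to use an $\varepsilon$-version here too.

If $G$ has $m$ rows, then $\operatorname{val}(G)$ and the agent's preferred strategy form the lexicographically largest point of the polyhedron

$$\{(u,\mu)\in\mathbf R^{1+m}\mid \textstyle\sum_i\mu_i=1,\ \ \mu_i\ge0\text{ for all }i,\ \ (\mu^{\top}G)_j\ge u\text{ for all }j\}.$$

This point is a vertex, as it is not the midpoint of two other points of the polyhedron. So the following finite procedure finds it.

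1. For every set of $m$ inequalities, turn them into equations and add $\sum_i\mu_i=1$. If the determinant is nonzero, solve the system by Cramer's rule.
2. Discard the solutions that violate an inequality.
3. Find the lexicographically largest remaining solution by successive comparisons, and return its $\mu$. If none remains, return the uniform distribution.

Running this on $G$ and on $-G^{\top}$ computes $\mathit{prefNash}(G)$. The *stable selection* runs the $\varepsilon$-version and replaces each of the two output vectors by the nearest probability vector in Euclidean distance. This last step is continuous and fixes probability vectors.

### 4.3 Learning Rates

We use the following conditions.

- **(H1)** $0\le\alpha_n<1$, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.
- **(H2)** With probability 1, every node is visited infinitely often.
- **(H3)** With probability 1, for every chance node, the rates $\alpha_n$ of the cycles that visit it have an infinite sum.

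Conditions (H1) and (H2) are the hypotheses of [5, Theorem 21], expressed in terms of nodes. Condition (H3) is our addition. It costs nothing if initial states are sampled at random, as described informally in [5, Sections 4 and 6].

**Proposition 1** *Suppose that every cycle draws its root from a fixed distribution, independently of the past. Then (H1) and (H2) imply (H3).*

## 5 Examples

The first example shows that (H1) and (H2) alone do not give the correct utilities.

**Example 2 (Sparse Visits)** Let $p=\psi?;a$ and $h=1$, where $\psi$ holds in some initial states and fails in others. The stochastic action $a$ has two equally likely components, which are always executable and both pay $1$. Let $\alpha_n=1/(n+1)$, and start in $\psi$ exactly in the cycles $n=k^2-1$ with $k\ge2$. Then (H1) and (H2) hold. The true utility at the root $(\psi,p,1)$ is $1$, but by (1) the learned utility tends to

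$$1-\prod_{k\ge2}\left(1-k^{-2}\right)=\tfrac12 .$$

The second example shows that the original selection can fail with probability 1, even under (H1)–(H3) and for all small $\varepsilon$.

**Example 3 (Unstable Equilibrium)** Let $h=1$ and

$$p=\mathbf{choice}(\boldsymbol a\colon a_1|a_2|a_3|a_4)\,\|\,\mathbf{choice}(\boldsymbol o\colon o_1|o_2),\qquad G(t)=\begin{pmatrix}1&-1\\2&-2\\-3&3\\-4&t\end{pmatrix}.$$

The only state formula is $\top$, and all actions are executable. The joint action $a_4\|o_2$ is stochastic and pays $3.9$ or $4.1$ with equal probability. The other joint actions are deterministic and pay the displayed entries. So the true game is $G(4)$. The agent's optimal strategies $\mu$ in $G(t)$ behave as follows.

- For $t\le4$, the strategies $(\frac34,0,\frac14,0)$ and $(\frac12,\frac12)$ form a Nash pair of value $0$. If $t<4$, row 4 earns a negative amount against $(\frac12,\frac12)$. Hence $\mu_4=0$.
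- For $t=4$, optimality means $\mu_1+2\mu_2=3\mu_3+4\mu_4$. This implies $\mu_1\le4(1-\mu_1)$, and the preferred strategy is $(\frac45,0,0,\frac15)$.
- For $t>4$, mixing rows 1 and 4 in a ratio strictly between $4$ and $t$ earns a positive amount in both columns. So the value $u$ is positive. If $\mu_1>0$, then row 1 earns $u$ against an optimal opponent, and row 2 earns $2u>u$, which is impossible. Hence $\mu_1=0$.

Thus, for every $t\ne4$, $\mathit{prefNash}(G(t))$ differs from $\mathit{prefNash}(G(4))$ by at least $\frac15$ in some coordinate.

Now run *Learn* with the original selection, any $0<\varepsilon\le\frac14$, and any rates satisfying (H1). Each cycle visits each node with conditional probability bounded away from zero. So (H2) holds, and (H3) follows from Proposition 1. With probability 1, the learned matrix is eventually $G(t_n)$, where $t_n$ is a weighted average of $0$, $3.9$, and $4.1$. By (H3), the weight of $0$ tends to zero. So eventually $t_n>3.8$, and the selection averages no entries.

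If $t_{n-1}=4$, then an update with a positive rate gives $t_n\ne4$. There are infinitely many such updates, so $t_n\ne4$ infinitely often. Therefore, with probability 1, the learned policy does not converge to the interpreter's policy.

## 6 Convergence Result

We need two facts, neither of which involves probability. The first says that an averaging recursion forgets vanishing errors, as well as noise whose weighted series converges.

**Proposition 4** *Let real sequences satisfy $e_n=(1-\beta_n)e_{n-1}+\beta_n(w_n+\delta_n)$ with $0\le\beta_n\le1$. If $\sum_n\beta_n=\infty$, the series $\sum_n\beta_nw_n$ converges, and $\delta_n\to0$, then $e_n\to0$.*

The second covers the selection of maxima, minima, and Nash pairs at once.

**Proposition 5** *Let $P$ be a finite procedure with $\varepsilon$-version $P_\varepsilon$, and let $x$ be an input. There is $\varepsilon_0>0$ such that, for all $0<\varepsilon<\varepsilon_0$, $x_n\to x$ implies $P_\varepsilon(x_n)\to P(x)$.*

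Parts (a) and (b) of the following theorem, taken at the roots, are the conclusion of [5, Theorem 21]. Parts (a) and (c) describe the unchanged algorithm.

**Theorem 6** *Let a domain theory with fixed rewards and transition probabilities, an AGTGolog program $p$, and a horizon $h\ge0$ be given, with $SF(p,h)$ defined. There is $\varepsilon_0>0$, depending only on these data, with the following property. If Learn is run with $0<\varepsilon<\varepsilon_0$ and (H1)–(H3) hold, then with probability 1, for every node $\sigma$:*

*(a) With either Nash selection, $v_n(\sigma)\to v(\sigma)$.*

*(b) With the stable selection, $\pi_n(\sigma)\to\pi(\sigma)$.*

*(c) With the original selection, $\pi_n(\sigma)$ eventually has the text of $\pi(\sigma)$, and the distance from each of its mixed pairs to the set of Nash pairs of the corresponding true game tends to $0$. In particular, $\pi_n(\sigma)\to\pi(\sigma)$ if each of these games has a unique Nash pair, or if $p$ has no joint choices.*

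By Proposition 1, condition (H3) may be dropped when the roots are drawn from a fixed distribution, independently of the past.

## 7 Conclusion

Under (H1)–(H3), the convergence of the utilities learned for an AGTGolog program comes down to one scalar recursion. For small $\varepsilon$, the convergence of the policies comes down to the continuity of the selection functions at the true utilities. The original Nash selection lacks this continuity because it only detects ties between entries, whereas a game with pairwise distinct entries can still have many equilibria. Applying the tolerance to every test in the computation removes this defect.

Our stable selection enumerates exponentially many linear systems in the number of actions at a joint choice. We chose it for its short description and have not tried to make it efficient.

## Appendix A: Proofs

**Proof of Proposition 1.** Fix a chance node $\sigma$. Let $\beta_n=\alpha_n$ if cycle $n$ visits $\sigma$, and $\beta_n=0$ otherwise. By (H2), there is a path to $\sigma$ whose root and whose draws by nature all have positive probability. Since *explore* takes each alternative with probability at least $c$, every cycle follows this path with conditional probability at least some constant $\kappa>0$. Conditioning successively on earlier cycles gives

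$$\mathbf E\prod_{j\le n}(1-\beta_j)\le\prod_{j\le n}(1-\kappa\alpha_j)\to0 .$$

So $\prod_j(1-\beta_j)=0$ with probability 1. As every $\beta_j<1$, this forces $\sum_j\beta_j=\infty$. □

**Proof of Proposition 4.** Let $s_n=\sum_{j>n}\beta_jw_j$, so that $s_n\to0$, and let $y_n=e_n+s_n$. Since $\beta_nw_n+s_n=s_{n-1}$,

$$y_n=(1-\beta_n)\,y_{n-1}+\beta_n\,(s_{n-1}+\delta_n).$$

Given $\eta>0$, choose $N$ such that $|s_{n-1}+\delta_n|\le\eta$ for all $n>N$. For these $n$,

$$|y_n|-\eta\le(1-\beta_n)(|y_{n-1}|-\eta)\le\dots\le(|y_N|-\eta)\prod_{j=N+1}^n(1-\beta_j).$$

The product tends to $0$ because $\sum_j\beta_j=\infty$. Hence $\limsup|y_n|\le\eta$ for every $\eta>0$, and $e_n=y_n-s_n\to0$. □

**Proof of Proposition 5.** Let $\varepsilon_0$ be the least absolute value of a nonzero number tested in the run of $P$ on $x$, or $1$ if there is none. Along the branch of this run, each computed number is a rational function of the input that is continuous at $x$. Let $0<\varepsilon<\varepsilon_0$ and let $n$ be large. A tested number that is zero at $x$ then lies in $[-\varepsilon,\varepsilon]$ at $x_n$. Every other tested number lies outside this interval at $x_n$ and keeps its sign. So $P_\varepsilon$ on $x_n$ follows the same branch, test by test, and its output tends to $P(x)$. □

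**Proof of Theorem 6.** Each part is proved by induction on the length of the longest path from $\sigma$ to a leaf. For a leaf, the induction hypothesis is empty. There are finitely many nodes, so only finitely many null sets are discarded.

(a) Let $e_n=v_n(\sigma)-v(\sigma)$, and define $\beta_n$, $w_n$, and $\delta_n$ as follows.

| In cycle $n$, the node $\sigma$ is | $\beta_n$ | $w_n$ | $\delta_n$ |
|---|---|---|---|
| not visited | $0$ | $0$ | $0$ |
| a visited chance node, and $\tau$ is drawn | $\alpha_n$ | $v(\tau)-v(\sigma)$ | $v_n(\tau)-v(\tau)$ |
| any other visited node | $1$ | $0$ | $F_\sigma(x_n(\sigma))-F_\sigma(x(\sigma))$ |

By (1), $e_n=(1-\beta_n)e_{n-1}+\beta_n(w_n+\delta_n)$. The three hypotheses of Proposition 4 hold with probability 1:

- $\sum_n\beta_n=\infty$ by (H2) and (H3).
- At a leaf, $\delta_n=0$. Elsewhere, $|\delta_n|\le\|x_n(\sigma)-x(\sigma)\|_\infty$ because $F_\sigma$ is nonexpansive, and this tends to $0$ by the induction hypothesis.
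- Conditionally on the history up to a draw at $\sigma$, the mean of $w_n$ is $\sum_i\rho_iv(\tau_i)-v(\sigma)=0$. Without a draw, $w_n=0$. So $\beta_nw_n$ has mean $0$ given the first $n-1$ cycles. Moreover, $|\beta_nw_n|\le2\alpha_n\max_\tau|v(\tau)|$. By (H1) and Section 2.2, $\sum_n\beta_nw_n$ converges.

Hence $e_n\to0$.

(b) Take $\varepsilon_0$ small enough for Proposition 5 to apply at the true input $x(\sigma)$ of every choice node $\sigma$. By (a), $x_n(\sigma)\to x(\sigma)$. So the decision computed from $x_n(\sigma)$, if there is one, converges to the interpreter's decision. The policies below $\sigma$ converge by the induction hypothesis. Since policies are assembled continuously from these data, $\pi_n(\sigma)\to\pi(\sigma)$ along the cycles that visit $\sigma$. There are infinitely many such cycles, and $\pi_n(\sigma)$ does not change between them.

(c) Decrease $\varepsilon_0$ so that any two unequal entries of a true game differ by more than $2\varepsilon_0$. At a joint choice, let $G=x(\sigma)$ and $G_n=x_n(\sigma)$. Since $G_n\to G$, the original selection eventually averages only entries with the same limit, and so $G_n'\to G$. The inequalities $(G_n'\nu)_i\le(\mu^{\top}G_n')_j$ pass to the limit. Hence every limit point of $\mathit{prefNash}(G_n')$ is a Nash pair of $G$. By compactness, the distance to the set of these pairs tends to $0$.

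All other decisions are as in (b), and the text of a policy does not depend on its mixed pairs. The induction in (b) therefore carries the asserted property from the nodes below $\sigma$ to $\sigma$. □
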